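\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\wdh}{\widehat}
\newcommand{\wdt}{\widetilde}
\newcommand{\Dl}{\Delta}
\newcommand{\para}[1]{\medskip\noindent{\bf #1}}
\newcommand{\qed}{\strut\hfill$\Box$\medskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Mean-Variance Controls with a Hidden Markov Chain:\\
Convergence of the Numerical Approximation\\ by a Direct Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang, Yin, and Zhang approximated a filtered mean-variance control problem by a
nearest-neighbor Markov chain together with a discretized Wonham filter. Their
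main theorem says that the optimal values converge. This paper gives an
elementary proof. We assume that the coefficients are bounded, continuous, and
Lipschitz in the state, that the control set is compact, and that the scheme is
well defined (nonnegative transition probabilities and a strictly positive
initial distribution). The diffusion may be degenerate. The chain is
constructed from the Brownian motion of the original problem by passing its
increments through a small Gaussian buffer. One Taylor expansion and one
Gronwall comparison then give both inequalities between the values. Relaxed
controls, martingale measures, weak convergence, and viscosity solutions are
not needed.

\para{Key Words.} Mean-variance control, Markov chain approximation, Wonham
filter, coupling.
\end{abstract}

\section{Introduction}
Regime-switching mean-variance problems arise in portfolio selection \cite{ZY}
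and in the allocation of flows in networks. Yang, Yin, and Zhang \cite{YYZ}
studied the case in which the regime is seen only in white noise. They averaged
the coefficients against the Wonham filter \cite{Wo}, discretized the logarithm
of the filter, and replaced the controlled state by a Markov chain on a
lattice. Their main result \cite[Theorem 5.2]{YYZ} is the convergence of the
discrete optimal value to the continuous one.

The difficulty is that the control enters the variance and may change at every
step. The proof in \cite{YYZ} follows the method of Kushner \cite{K} and
Kushner and Dupuis \cite{KD}. For the lower bound, it enlarges the problem by
relaxed controls and martingale measures, proves tightness, and identifies the
weak limits \cite[Theorem 5.1]{YYZ}. A chattering result
\cite[Lemma 4.2]{YYZ}, for whose proof the reader is sent to \cite{K}, leads
back to ordinary controls. The upper bound takes further approximations of the
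control and a second passage to the weak limit.

Other methods are available for problems of this kind. That of Barles and
Souganidis \cite{BS} rests on the characterization of the value as a viscosity
solution and on a comparison theorem for the Bellman equation. Krylov's method
\cite{Kr1,Kr2} perturbs the coefficients and mollifies the perturbed value
function. This gives one inequality. The other requires stability estimates for
the scheme itself or an intermediate problem with piecewise constant controls;
see \cite{PR,JM} for recent versions for schemes of Euler type. The closest
work in spirit is that of Dolinsky \cite{Do} and Tan \cite{Ta}, who compare
discrete and continuous control problems through strong invariance principles.
Those comparisons treat the case in which the covariance (in \cite{Ta}, also
the drift) is itself the control. For state-dependent coefficients, \cite{Ta}
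uses weak convergence.

The proof given here has three steps.
\begin{itemize}
\item[(1)] A Gaussian step plus a small Gaussian buffer can be exchanged, with
negligible error, for a step of the chain plus a new buffer. The new buffer has
the same law as the old one and is independent of the step of the chain.

\item[(2)] Repeating the exchange produces the controlled chain, with its exact
transition law, from the given Brownian motion. The buffers telescope, so the
chain almost solves the state equation.

\item[(3)] By Gronwall's inequality, the chain is close to the diffusion driven
by the same control. This one estimate yields both the lower and the upper
bound.
\end{itemize}

The ingredients have precedents. The estimate in (1) is Lindeberg's replacement
argument in a transportation distance; compare Zhai \cite[Lemma 1.6]{Zh}. The
buffer is a pathwise counterpart of Krylov's mollifier. Keeping an accumulated
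error exactly Gaussian under steps $0,\pm1$ is the idea of the walk of Liu,
Sah, and Sawhney \cite{LSS} in discrepancy theory, and preserving the
conditional law of a hidden variable is familiar from intertwinings of Markov
processes \cite{RP,DF}. We are not aware of an earlier use of the coupling (2)
in stochastic control. No result of these papers is used below. Besides basic
It\^o calculus, we need only backward induction for the discrete problem and
the convergence of Euler's method for an uncontrolled equation with smooth,
compactly supported coefficients.

Section \ref{sec:for} states the problem and Section \ref{sec:mar} describes
the scheme. Section \ref{sec:opt} constructs the coupling, and Section
\ref{sec:con} proves convergence. Section \ref{sec:rem} comments on unbounded
coefficients and on the scope of the result.

\section{Formulation}\label{sec:for}
Fix a time interval $[s,T]$. A hidden Markov chain $\alpha(\cdot)$ on
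$\{1,\dots,m\}$, with generator $(q_{ij})$, is observed through
$dy=g(\alpha)\,dt+\sigma_0\,dw_2$, where $\sigma_0>0$ and $w_2$ is a Brownian
motion independent of $\alpha$. The conditional distribution
$p(t)=(p^1(t),\dots,p^m(t))$ of $\alpha(t)$ is continuous in $t$ and satisfies
\begin{equation}\label{won}
dp^i=\sum_{j=1}^m q_{ji}p^j\,dt+p^iG_i(p)\,d\wdh w,\qquad
G_i(p)=\frac1{\sigma_0}\Big(g(i)-\sum_{j=1}^m g(j)p^j\Big),
\end{equation}
where $\wdh w$ is the innovation process. The scheme starts from the logarithm
of $p_0=p(s)$, so all components of $p_0$ are taken to be positive.

Let $w$ be a $d$-dimensional Brownian motion independent of $(\alpha,w_2)$, and
let $\F_t$ be generated by $w$ and $y$ up to time $t$. Then $p(\cdot)$ is
adapted and $(w,\wdh w)$ is a standard $(d+1)$-dimensional $\F_t$-Brownian
motion. Nothing else about the filtration will be used. An admissible control
is an $\F_t$-progressively measurable process $u(\cdot)$ with values in a
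nonempty compact set $\UU\subset\rr^d$. Its trajectory is the real-valued
solution of
\begin{equation}\label{sys}
dx(t)=b(t,x(t),p(t),u(t))\,dt+\sigma(t,x(t),p(t),u(t))\,dw(t),\qquad x(s)=x_0 .
\end{equation}
Given a target mean $\kappa$ and a Lagrange multiplier $\lambda$, the cost and
the value are
\[
W(u)=E(x(T)+\lambda-\kappa)^2-\lambda^2,\qquad V=V(s,x_0,p_0)=\inf_u W(u).
\]
We make one assumption on the coefficients.
\begin{itemize}
\item[(H)] The function $f=(b,\sigma):[s,T]\times\rr\times[0,\infty)^m\times\UU
\to\rr\times\rr^{1\times d}$ is bounded and continuous, and it is Lipschitz in
$x$ uniformly in the other variables.
\end{itemize}

\begin{rem}{\rm
Condition (H) is (A3) of \cite{YYZ}, with the dependence on time displayed.
Conditions (A1) and (A2) there concern martingale measures, and (A4) is the
positivity of $\sigma$. We use none of these. The theorems of \cite{YYZ} also
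mention a condition (A5), which is not stated in the arXiv text.}
\end{rem}

\section{Discrete-time Approximation Scheme}\label{sec:mar}
Let $h=(h_1,h_2)$ consist of a space step and a time step, with
$N=(T-s)/h_2$ an integer. Put $t_n=s+nh_2$, and write $\Dl w_n$ and
$\Dl\wdh w_n$ for the increments over $[t_n,t_{n+1}]$. The discretized filter
is $p_n^i=\exp(v_n^i)$, where $v_0^i=\log p_0^i$ and
\begin{equation}\label{dis}
v^i_{n+1}=v^i_n+h_2\Big[\sum_{j=1}^m q_{ji}\frac{p^j_n}{p^i_n}
-\frac12G_i(p_n)^2\Big]+G_i(p_n)\,\Dl\wdh w_n .
\end{equation}
For $\theta=(t,x,p,c)$ with $x$ in the lattice $x_0+h_1\mathbb Z$, the law
$\mu_\theta$ of one step of the chain is
\begin{equation}\label{tran}
\mu_\theta(\pm h_1)=\frac{h_2\big(|\sigma(\theta)|^2+2h_1b^\pm(\theta)\big)}{2h_1^2},
\qquad \mu_\theta(0)=1-\mu_\theta(h_1)-\mu_\theta(-h_1).
\end{equation}
As in \cite{YYZ}, we consider only step sizes for which $\mu_\theta(0)\ge0$
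for all such $\theta$. The notation $h\to0$ refers to any sequence of such
pairs tending to zero, and we may suppose that $h_1+\sqrt{h_2}\le1$. A variable
$D$ with law $\mu_\theta$ satisfies
\begin{equation}\label{loc}
ED=b(\theta)h_2,\qquad ED^2=|\sigma(\theta)|^2h_2+|b(\theta)|h_1h_2,\qquad
|D|\le h_1 .
\end{equation}

An \emph{admissible controlled chain} consists of states $\xi_n$, with
$\xi_0=x_0$, and $\UU$-valued controls $u_n$, such that $(\xi_n,p_n,u_n)$ is
adapted to some filtration $\HH_n$ and, with $\theta_n=(t_n,\xi_n,p_n,u_n)$ and
$\Dl\xi_n=\xi_{n+1}-\xi_n$,
\begin{equation}\label{adm}
\text{the law of }(\Dl\xi_n,\Dl\wdh w_n)\text{ given }\HH_n\text{ is }
\mu_{\theta_n}\otimes\NN(0,h_2).
\end{equation}
Its cost is $W^h=E(\xi_N+\lambda-\kappa)^2-\lambda^2$. The infimum of these
costs is $V^h=V^{h_1,h_2}(s,x_0,p_0)$.

The infimum is attained by a feedback control. Indeed, set
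$J_N(x,p)=(x+\lambda-\kappa)^2-\lambda^2$ and
\[
J_n(x,p)=\min_{c\in\UU}\sum_{y\in\{0,\pm h_1\}}\mu_{(t_n,x,p,c)}(y)\,
E\big[J_{n+1}(x+y,p_{n+1})\mid p_n=p\big].
\]
For each $x$ the sum is bounded, Borel in $p$, and continuous in $c$, so it has
a Borel minimizer $\pi_n(x,p)$. By \eqref{adm}, $J_n(\xi_n,p_n)$ is always a
submartingale, and it is a martingale when $u_n=\pi_n(\xi_n,p_n)$. Hence this
feedback has cost $V^h=J_0(x_0,p_0)$. An average over $c$ cannot be smaller
than the minimum, so the ordinary and the relaxed discrete controls of
\cite{YYZ} both give this same value.

From now on, $K$ denotes a constant that may change from line to line but does
not depend on $h$ or on the control. Expanding $(\xi_n+\Dl\xi_n)^4$ and using
\eqref{loc} gives $E\xi_{n+1}^4\le E\xi_n^4+Kh_2(1+E\xi_n^4)$. Together with
the usual moment bound for \eqref{sys}, this yields
\begin{equation}\label{mom}
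\max_{n\le N}E\xi_n^4\le K,\qquad \sup_{s\le t\le T}Ex(t)^4\le K .
\end{equation}

The filter does not depend on the control, and its convergence follows by the
standard localization of Euler's method.

\begin{lem}\label{fil}
As $h_2\to0$, $\max_{n\le N}|p_n-p(t_n)|\to0$ in probability.
\end{lem}

\para{Proof.}
Let $L^i>0$ solve $dL^i=q_{ii}L^i\,dt+L^iG_i(p)\,d\wdh w$ with $L^i(s)=1$. By
It\^o's formula, $d(p^i/L^i)=(L^i)^{-1}\sum_{j\ne i}q_{ji}p^j\,dt$, so
$p^i\ge p_0^iL^i>0$ on $[s,T]$. Thus $v=(\log p^i)_{i\le m}$ is a continuous
process. It solves an equation with smooth coefficients on $\rr^m$, whose Euler
scheme is \eqref{dis}.

Multiply these coefficients by a smooth, compactly supported function that
equals $1$ on $\{|v|\le\rho+1\}$. For such coefficients, the maximal error of
the Euler scheme over the grid tends to $0$ in mean square
\cite[Chapter 10]{KP}. On the event $\{\sup_t|v(t)|\le\rho\}$ the modified
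solution is $v$. If in addition the error is less than $1$, the modified scheme
stays in $\{|v|\le\rho+1\}$ and so coincides with \eqref{dis}. Let $h_2\to0$
and then $\rho\to\infty$. \qed

\section{Approximation of Controlled Trajectories}\label{sec:opt}
\subsection{A Gaussian Buffer}
A step of the chain and a Gaussian step need not be close enough for the errors
to be summed over $N$ steps. They become close enough once a small Gaussian
variable is added to each. Put
\[
\eta=(h_1+\sqrt{h_2})^{1/3},\qquad \gamma=\NN(0,\eta^2).
\]

\begin{lem}\label{one}
There is a Borel map $\Psi$ with the following property. Fix $\theta$, and let
$Y\sim\NN(b(\theta)h_2,|\sigma(\theta)|^2h_2)$, $e\sim\gamma$, and a uniform
variable $U$ on $[0,1]$ be independent. Then $(D,\wdt e\,)=\Psi(\theta,Y+e,U)$
has law $\mu_\theta\otimes\gamma$, and
\[
E\big|(D+\wdt e\,)-(Y+e)\big|\le Kh_2\eta ,
\]
where $K$ does not depend on $\theta$.
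\end{lem}

\para{Proof.}
Let $\Phi$ be the distribution function of $\gamma$, and let
$D_0\sim\mu_\theta$. The distribution functions of $\mu_\theta*\gamma$ and of
$Y+e$ are
\[
F(z)=E\Phi(z-D_0),\qquad H(z)=E\Phi(z-Y).
\]
Both are smooth and strictly increasing. By Taylor's formula,
\[
\Phi(z-y)=\Phi(z)-y\Phi'(z)+\frac{y^2}2\Phi''(z)
-\frac{y^3}2\int_0^1(1-a)^2\Phi'''(z-ay)\,da .
\]
By \eqref{loc}, $ED_0=EY$, while $|ED_0^2-EY^2|$, $E|D_0|^3$, and $E|Y|^3$ are
each at most $Kh_2(h_1+\sqrt{h_2})=Kh_2\eta^3$. By scaling,
$\|\Phi''\|_{L^1}\le K/\eta$ and $\|\Phi'''\|_{L^1}\le K/\eta^2$. Therefore
\[
\|F-H\|_{L^1}\le\tfrac12|ED_0^2-EY^2|\,\|\Phi''\|_{L^1}
+\tfrac16\big(E|D_0|^3+E|Y|^3\big)\|\Phi'''\|_{L^1}\le Kh_2\eta .
\]
Since $H(Y+e)$ is uniform, $S=F^{-1}(H(Y+e))$ has distribution function $F$,
and
\[
E|S-(Y+e)|=\int_0^1|F^{-1}(a)-H^{-1}(a)|\,da=\|F-H\|_{L^1}.
\]
The last equality computes the area between two graphs in two ways.

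It remains to split $S$. Use $U$ to choose $D=y\in\{0,\pm h_1\}$ with
probability $\mu_\theta(y)\Phi'(S-y)/F'(S)$, and put $\wdt e=S-D$. Then
$P(D=y,\,S\in dz)=\mu_\theta(y)\Phi'(z-y)\,dz$, which says that $(D,\wdt e\,)$
has law $\mu_\theta\otimes\gamma$. All these operations are jointly Borel in
$(\theta,Y+e,U)$. \qed

\subsection{Construction of the Chain}\label{sec:cons}
Take the product of the probability space with a second one that carries
independent variables $U_n$, uniform on $[0,1]$, and $\zeta_n\sim\NN(0,1)$, for
$n\ge0$. Let $\overline\F_t$ be generated by $\F_t$ and all these auxiliary
variables. Then $(w,\wdh w)$ is an $\overline\F_t$-Brownian motion. Call a
$\UU$-valued, $\overline\F_t$-progressively measurable process a
\emph{randomized control}. Randomization does not lower the value:
\begin{equation}\label{rand}
W(u)\ge V\quad\text{for every randomized control }u .
\end{equation}
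Indeed, fixing the auxiliary variables turns $u$ into an admissible control.
For almost every choice of them it also turns the trajectory of $u$ into the
trajectory of that control, as one sees by approximating the stochastic
integral by elementary ones. Fubini's theorem then gives \eqref{rand}.

We shall apply Lemma \ref{one} repeatedly, which requires the buffer to remain
independent of the controller's information. Observing the chain does no harm,
but observing $w$ would. We therefore reveal $w$ only occasionally, and replace
the buffer each time. Divide the steps into blocks of
$\ell=\lceil\sqrt\eta/h_2\rceil$ steps, and let
$\underline n=\ell\lfloor n/\ell\rfloor$ be the first index of the block
containing $n$. There are at most $K/\sqrt\eta$ blocks, and their duration
$\tau=\ell h_2$ tends to $0$.

A \emph{rule} is a sequence of $\UU$-valued functions $\Gamma_n(\omega,x,p)$
that are measurable with respect to the product of $\F_{t_{\underline n}}$ and
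the Borel sets. Given a rule, start from $\xi_0=x_0$ and define, for
$0\le n<N$,
\begin{equation}\label{cons}
\begin{aligned}
u_n&=\Gamma_n(\omega,\xi_n,p_n),\qquad \theta_n=(t_n,\xi_n,p_n,u_n),\\
Y_n&=b(\theta_n)h_2+\sigma(\theta_n)\Dl w_n,\\
e_n&=\begin{cases}\eta\zeta_n&\text{if }n=\underline n,\\
\wdt e_n&\text{otherwise,}\end{cases}\\
(\Dl\xi_n,\wdt e_{n+1})&=\Psi(\theta_n,Y_n+e_n,U_n).
\end{aligned}
\end{equation}

\begin{lem}\label{cpl}
For every rule, \eqref{cons} defines an admissible controlled chain, and
\begin{equation}\label{err}
\max_{n\le N}E\Big|\xi_n-x_0-\sum_{k<n}Y_k\Big|\le K\sqrt\eta .
\end{equation}
\end{lem}

\para{Proof.}
Let $\HH_n$ be generated by $\F_{t_{\underline n}}$ and $(\xi_k,p_k)_{k\le n}$.
This is a filtration, and $\theta_n$ is $\HH_n$-measurable. We show by
induction that
\begin{equation}\label{inv}
e_n\text{ has law }\gamma\text{ and is independent of }\HH_n .
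\end{equation}
The variables generating $\HH_n$ are functions of $\F_{t_n}$ and
$(U_k,\zeta_k)_{k<n}$. Hence \eqref{inv} holds whenever $n=\underline n$, and
in particular for $n=0$.

Suppose that \eqref{inv} holds for $n$. The triple $(\Dl w_n,\Dl\wdh w_n,U_n)$
has independent components and is independent of $\HH_n$ and $e_n$ jointly. So
Lemma \ref{one} applies conditionally on $\HH_n$ and $\Dl\wdh w_n$. It shows
that
\begin{equation}\label{prod}
\text{the law of }(\Dl\xi_n,\Dl\wdh w_n,\wdt e_{n+1})\text{ given }\HH_n
\text{ is }\mu_{\theta_n}\otimes\NN(0,h_2)\otimes\gamma,
\end{equation}
and that $R_n=\Dl\xi_n+\wdt e_{n+1}-Y_n-e_n$ satisfies $E|R_n|\le Kh_2\eta$. If
$n+1$ does not begin a block, then $e_{n+1}=\wdt e_{n+1}$, and $\HH_{n+1}$ is
contained in the $\sigma$-algebra generated by $\HH_n$, $\Dl\xi_n$, and
$\Dl\wdh w_n$. Thus \eqref{prod} gives \eqref{inv} for $n+1$. This completes
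the induction. Moreover, \eqref{prod} contains \eqref{adm}.

Finally,
\[
\xi_n-x_0-\sum_{k<n}Y_k=\sum_{k<n}R_k+\sum_{k<n}(e_k-\wdt e_{k+1}).
\]
The first sum on the right has $L^1$ norm at most $KNh_2\eta\le K\eta$. The
second telescopes within each block and leaves two terms of law $\gamma$ per
block. Its $L^1$ norm is thus at most $2\eta\cdot K/\sqrt\eta$. \qed

\section{Convergence}\label{sec:con}
For $t\in[t_n,t_{n+1})$, put $\xi^h(t)=\xi_n$, $u^h(t)=u_n$, and
$\theta^h(t)=\theta_n$, and let $\xi^h(T)=\xi_N$. Since $u_n$ is
$\overline\F_{t_n}$-measurable, $u^h$ is a randomized control for \eqref{sys}.

\begin{thm}\label{path}
Assume {\rm(H)}. For each $h$, construct a chain from some rule by
\eqref{cons}, and let $W^h$ be its cost. Let $\bar u^h$ be randomized controls
such that $E\int_s^T|u^h(t)-\bar u^h(t)|^2dt\to0$, and let $x^h$ be the
trajectory of $\bar u^h$. Then, as $h\to0$,
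\[
\sup_{s\le t\le T}E|\xi^h(t)-x^h(t)|^2\to0\qquad\text{and}\qquad
W^h-W(\bar u^h)\to0 .
\]
\end{thm}

\para{Proof.}
Define
\[
X(t)=x_0+\int_s^tb(\theta^h(z))\,dz+\int_s^t\sigma(\theta^h(z))\,dw(z).
\]
Then $X(t_n)=x_0+\sum_{k<n}Y_k$, so \eqref{err} gives
$E|\xi^h(t)-X(t)|\le K(\sqrt\eta+\sqrt{h_2})$ for all $t$. Both processes have
bounded fourth moments. By H\"older's inequality
$EZ^2\le(E|Z|)^{2/3}(EZ^4)^{1/3}$, it follows that
\[
a_h:=\sup_tE|\xi^h(t)-X(t)|^2\to0 .
\]
Next, for $t\in[t_n,t_{n+1})$, set
\[
\delta_h(t)=\big|f(t_n,x^h(t),p_n,u_n)-f(t,x^h(t),p(t),\bar u^h(t))\big| .
\]
The distance between the two arguments of $f$ tends to $0$ in
$dt\times P$-measure, by Lemma \ref{fil}, the continuity of $p(\cdot)$, and the
assumption on $\bar u^h$. Also, $f$ is uniformly continuous on bounded sets,
and $P(|x^h(t)|>\rho)\le K\rho^{-4}$ by \eqref{mom}. Hence $\delta_h\to0$ in
measure. Since $\delta_h$ is bounded,
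$\beta_h:=E\int_s^T\delta_h(t)^2dt\to0$.

The Lipschitz condition gives
\[
\big|f(\theta^h(t))-f(t,x^h(t),p(t),\bar u^h(t))\big|
\le K|\xi^h(t)-X(t)|+K|X(t)-x^h(t)|+\delta_h(t).
\]
By the Cauchy--Schwarz inequality and the It\^o isometry,
\[
E|X(t)-x^h(t)|^2\le K(a_h+\beta_h)+K\int_s^tE|X(z)-x^h(z)|^2dz .
\]
Gronwall's inequality now yields
$\sup_tE|\xi^h(t)-x^h(t)|^2\le K(a_h+\beta_h)\to0$. Finally, \eqref{mom}
implies $|W^h-W(\bar u^h)|\le K(E|\xi_N-x^h(T)|^2)^{1/2}$. \qed

We can now prove \cite[Theorem 5.2]{YYZ}.

\begin{thm}\label{main}
Assume {\rm(H)}, with $\UU$ compact and all $p_0^i>0$. Let $h_1,h_2\to0$
through step sizes for which $(T-s)/h_2$ is an integer and \eqref{tran} defines
probabilities. Then
\[
V^{h_1,h_2}(s,x_0,p_0)\to V(s,x_0,p_0).
\]
\end{thm}

\para{Proof.}
For the lower bound, take as the rule the optimal feedback
$\Gamma_n(\omega,x,p)=\pi_n(x,p)$, and let $\bar u^h=u^h$. By Theorem
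\ref{path} and \eqref{rand},
\[
V^h=W^h=W(u^h)+o(1)\ge V+o(1).
\]

For the upper bound, fix an admissible control $u$ and extend it by $0$ outside
$[s,T]$. Average it over the preceding block:
\[
(A_\tau u)(t)=\frac1\tau\int_{s+(j-1)\tau}^{s+j\tau}u(z)\,dz
\qquad\text{for }t\in[s+j\tau,s+(j+1)\tau),\quad j\in\mathbb Z .
\]
The operators $A_\tau$ are contractions of $L^2(\rr;\rr^d)$. As $\tau\to0$, we
have $A_\tau\phi\to\phi$ for continuous $\phi$ with compact support, and hence
for every $\phi\in L^2$. By bounded convergence,
$E\int_s^T|A_\tau u-u|^2dt\to0$.

Let $\Gamma_n(\omega)$ be the point of $\UU$ nearest to $(A_\tau u)(t_n)$, with
ties broken lexicographically. It is $\F_{t_{\underline n}}$-measurable, so it
defines a rule. Since $u(t)\in\UU$, we have $|u^h-u|\le2|A_\tau u-u|$ on
$[s,T)$. Theorem \ref{path} therefore applies with $\bar u^h=u$, and
\[
V^h\le W^h=W(u)+o(1).
\]
Taking the infimum over $u$ gives $\limsup V^h\le V$. \qed

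\section{Further Remarks}\label{sec:rem}
\begin{rem}{\rm
The network model that motivates \cite{YYZ} has the coefficients
\[
b(t,x,p,c)=\sum_{i=1}^mp^i\big[r(t,i)x+B(t,i)c\big],\qquad
\sigma(t,x,p,c)=\sum_{i=1}^mp^i\,c'\bar\sigma(t,i).
\]
Suppose that $r$, $B$, and $\bar\sigma$ are continuous in $t$. These
coefficients satisfy the boundedness requirement of (A3) only after truncation,
but our proof allows the truncation to be removed as $h\to0$. Build the chain
from
\[
f^h(t,x,p,c)=f\big(t,(-\rho_h)\vee(x\wedge\rho_h),\,p\wedge1,\,c\big),
\qquad\rho_h\to\infty,
\]
where $p\wedge1$ is taken componentwise and the step sizes make \eqref{tran} a
probability for $f^h$. Then $V^h$ converges to the value of the untruncated
problem.

To see this, note that $|f^h|\le K(1+|x|)$ and that the Lipschitz constants in
$x$ are uniform in $h$. Thus \eqref{mom} and the moment bounds for $X$ remain
valid, and only two points in the proof change. First, the bound in Lemma
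\ref{one} acquires the factor $1+|x|^3$, which \eqref{mom} absorbs in the
estimate of $E|R_n|$. Second, the first $f$ in the definition of $\delta_h$
becomes $f^h$. We still have $\delta_h\to0$ in measure, because
$\rho_h\to\infty$ and $p(t)\wedge1=p(t)$. The bound
$\delta_h(t)\le K(1+|x^h(t)|)$ and \eqref{mom} make $\delta_h^2$ uniformly
integrable, so again $\beta_h\to0$.}
\end{rem}

\begin{rem}{\rm
The proof of the lower bound is constructive. It turns the optimal feedback of
the chain into randomized controls $u^h$ for \eqref{sys}, and Theorem
\ref{main} shows that $W(u^h)\to V$.}
\end{rem}

\begin{rem}{\rm
Like the theorem it reproves, Theorem \ref{main} concerns the filtered system
\eqref{won}--\eqref{sys} and the scheme \eqref{dis}--\eqref{tran}. It does not
address the additional finite differences in $p$ used for the computations in
\cite{YYZ}. The description of weak limits by martingale measures in
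\cite[Theorem 5.1]{YYZ} is an intermediate step there. We have not reproved it,
since Theorem \ref{path} takes its place.}
\end{rem}

\end{document}
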